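\documentclass[aps,reprint,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tcO}{\tilde{\mathcal{O}}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\loc}[1]{\|#1\|_{\mathrm{loc}}}

\begin{document}

\title{Near-optimal product-state estimation of noisy two-body Hamiltonians\\ at every power-law exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to polylogarithmic factors, the cost of learning a long-range quantum device from product inputs without control during the evolution. The device consists of $n$ qubits on a $D$-dimensional lattice, with two-body couplings bounded by $r^{-\alpha}$ at distance $r$ and bounded single-qubit Markovian noise. If the noise polarizes a maximally mixed qubit at rate at most $\nu\le1$, then
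$\tilde\Theta\big((1+n^{1-2\alpha/D}+\nu n^{1-\alpha/D})/\epsilon^2\big)$
experiments are necessary and sufficient, in the worst case, to estimate all parameters to small error $\epsilon$. This holds for every $\alpha\ge0$. The cost is therefore polylogarithmic in $n$ exactly when $\alpha\ge D/2$ for unital noise, and exactly when $\alpha\ge D$ at a fixed relaxation rate. At a fixed relaxation rate the lower bound also covers entangled inputs, and the upper bound improves the known dependence on $n$ quadratically. Our main tool replaces Lieb-Robinson bounds by an explicit positive approximation of the evolved state, built from a coupled-cluster expansion over blocks of qubits.
\end{abstract}

\maketitle

\section{Introduction}

Trapped ions, dipolar ensembles and atoms in cavities interact through couplings that decay slowly with distance, often as a power law $r^{-\alpha}$~\cite{Monroe,Defenu}. Using such a device as a simulator requires knowing its couplings and its noise. The simplest way to find them is to prepare a product state, let it evolve, and measure each qubit. The parameters are then read off from time derivatives of the observed expectation values~\cite{daSilva}.

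Stilck Fran\c{c}a, Markovich, Dobrovitski, Werner and Borregaard~\cite{SF} made this approach efficient by combining polynomial interpolation in time with shadow process tomography. They learn finite-range dynamics with single-qubit noise from $\epsilon^{-2}\operatorname{polylog}(n,1/\epsilon)$ experiments. Their analysis uses Lieb-Robinson bounds and reaches power laws when $\alpha$ exceeds a multiple of the lattice dimension $D$. They left open how slow a decay can be handled.

Bakshi, Liu, Moitra and Tang~\cite{BLMT} reached all $\alpha>D$ for closed systems, and described $\alpha=D$ as a natural barrier. Recent algorithms for open systems~\cite{Arad,Mobus,LTW} are governed by the same quantity as theirs, the sum $g_1$ of the absolute values of the couplings at one qubit. With single-qubit noise, the protocol of Arad et al.~\cite{Arad} takes $\tcO(g_1^2/\epsilon^2)$ experiments. For $\alpha<D$ this is $\tcO(n^{2-2\alpha/D}/\epsilon^2)$. Compressed sensing covers every $\alpha$ for closed systems, but it uses control and an evolution time polynomial in $n$~\cite{Ma}.

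There is reason to expect a lower cost. A random product input is maximally mixed on average, and in the maximally mixed state the fields of distant qubits add in quadrature. This effect underlies average-case bounds for product formulas~\cite{CB} and the transition of Frobenius light cones at $\alpha=D/2$~\cite{Shou}. Those results rely on the maximally mixed state being stationary, which fails as soon as the qubits relax. Relaxation removes an extensive amount of entropy. For $\alpha<D$, Lieb-Robinson bounds do not prevent the interactions from quickly concentrating this deficit in one region, where it could create very large fields.

Here we prove that no such concentration occurs over the times needed for learning, and we obtain matching upper and lower bounds for every $\alpha$. The barrier at $\alpha=D$ is real when the qubits relax at a fixed rate. It moves to $\alpha=D/2$ when the noise is unital, and a single formula describes the whole crossover. The measurements that attain these bounds are those of Ref.~\cite{SF}, performed on a suitable time scale.

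\section{Results}\label{sec:results}

We make two assumptions about the device.
\begin{enumerate}
\item It evolves under a time-independent Lindbladian, which in the Heisenberg picture is
\begin{equation}\label{eq:L}
\cL=i[H,\cdot\,]+\sum_{j=1}^n\cD_j,\qquad H=\sum_Ph_PP .
\end{equation}
The sum runs over nonidentity Pauli strings on at most $k$ qubits, where $k$ is fixed.
\item Each $\cD_j$ acts on qubit $j$ alone. Thus $\cD_j(A)=\sum_{a,b}d^{(j)}_{ab}(\sigma_j^aA\sigma_j^b-\frac12\{\sigma_j^a\sigma_j^b,A\})$ for a $3\times3$ matrix $d^{(j)}\ge0$.
\end{enumerate}
To \emph{learn $\cL$ to error $\epsilon$} is to estimate every $h_P$ and every $d^{(j)}_{ab}$ within $\epsilon$.

Let $\gamma$ bound the norm of each $\cD_j$ on Hilbert-Schmidt space. Define the \emph{drift} $c_j\in\mathbb R^3$ by $\cD_j^\dagger(I)=c_j\cdot\sigma_j$. The noise is unital exactly when all drifts vanish. Amplitude damping has $|c_j|=1/T_1$.

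An \emph{experiment} prepares a state, lets the device evolve for a chosen time, and measures. A \emph{control-free protocol} is a bounded sequence of experiments between which only classical information is kept. It may be adaptive, and it may use ancillas, entangled inputs, arbitrary measurements and arbitrarily long times. It has \emph{product inputs} if the device always starts in a pure product state, possibly chosen at random. We write $N$ for the number of experiments and $T$ for their total duration, both in the worst case. Preparation and measurement are ideal. A tilde hides polylogarithmic factors.

\subsection{Power-law interactions}

Place $n=\ell^D\ge2$ qubits on $\{1,\dots,\ell\}^D$ with the maximum-norm distance. Let $\mathcal P(\alpha,\nu)$ be the set of Lindbladians~\eqref{eq:L} with $k=2$, $\gamma=1$ and $|c_j|\le\nu$, such that $|h_P|\le1$ for single-qubit terms and $|h_P|\le|i-j|^{-\alpha}$ for terms on qubits $i\ne j$. The unit of energy is the bound on nearest-neighbor couplings, with no rescaling by the system size.

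\begin{theorem}\label{thm:main}
Fix $D\ge1$ and $\alpha\ge0$. Let $0\le\nu\le1$, let $\epsilon>0$ be below a small absolute constant, and set
\begin{equation}\label{eq:rate}
\Lambda_*^2=1+n^{1-2\alpha/D}+\nu\,n^{1-\alpha/D}.
\end{equation}
\begin{enumerate}
\item[(a)] A nonadaptive control-free protocol with random Pauli eigenstates and single-qubit Pauli measurements learns every $\cL\in\mathcal P(\alpha,\nu)$ to error $\epsilon$, with probability at least $2/3$, using
\[
N=\tcO(\Lambda_*^2/\epsilon^2),\qquad T=\tcO(\Lambda_*/\epsilon^2).
\]
All its evolution times are $\tilde\Theta(1/\Lambda_*)$, and its classical running time is polynomial.
\item[(b)] Every control-free protocol with product inputs that achieves this accuracy and success probability has
\[
N=\Omega\Big(\frac{\Lambda_*^2}{\epsilon^2\log^2n}\Big),\qquad
T=\Omega\Big(\frac{\Lambda_*}{\epsilon^2\log n}\Big).
\]
\item[(c)] If $\alpha\ge D/2$ or $\nu\ge n^{-\alpha/D}$, then the bounds in (b) hold for all control-free protocols, and without the logarithms.
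\end{enumerate}
\end{theorem}

Table~\ref{tab} compares the result with the earlier upper bound.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Ref.~\cite{Arad} & $\nu=0$ & fixed $\nu>0$\\
\hline
$\alpha<D/2$ & $n^{2-2\alpha/D}$ & $n^{1-2\alpha/D}$ & $n^{1-\alpha/D}$\\
$D/2\le\alpha<D$ & $n^{2-2\alpha/D}$ & $1$ & $n^{1-\alpha/D}$\\
$\alpha\ge D$ & $1$ & $1$ & $1$\\
\hline
\end{tabular}
\caption{The quantity $\epsilon^2N$, up to polylogarithmic factors. The last two columns are optimal for control-free protocols with product inputs. The last column is also optimal with entangled inputs.}
\label{tab}
\end{table}

The protocol has the three stages of Ref.~\cite{SF}. We use the deterministic interpolation nodes of Ref.~\cite{Arad}.

\medskip\noindent\textbf{Classical pre-processing.}
Choose a degree $d=\Theta(\log(n/\epsilon))$, a window $t_{\max}=\tilde\Theta(1/\Lambda_*)$, and the times $t_j=t_{\max}\sin^2(\pi j/2d)$.

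\medskip\noindent\textbf{Quantum processing.}
Prepare each qubit in a random Pauli eigenstate. Evolve for one of the times $t_j$ and measure each qubit in a random Pauli basis.

\medskip\noindent\textbf{Classical post-processing.}
Estimate the time traces $2^{-n}\operatorname{tr}[R\,e^{t\cL}(Q)]$ for few-qubit Pauli strings $R$ and $Q$. Differentiate their interpolating polynomials at zero, and convert the derivatives into parameters by a fixed linear map.

\subsection{A bound for general interactions}

The upper bound is a case of a theorem that needs no lattice. Partition the qubits into \emph{blocks} in any way. For a set $e$ of blocks, let $H_e$ collect the terms of $H$ that meet exactly the blocks in $e$. Define
\[
g_e^2=\max_i\sum_{\substack{P\text{ in }H_e\\ i\in\supp P}}h_P^2,\qquad
\kappa_b^2=\sum_{j\in b}|c_j|^2 .
\]
We say that $\cL$ has \emph{block strength at most $\Lambda$} if some partition satisfies
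\begin{equation}\label{eq:block}
\gamma+\kappa_b+\sum_{e\ni b}g_e\le\Lambda\quad\text{for every block }b.
\end{equation}

\begin{theorem}\label{thm:general}
Let $n\ge2$ and $0<\epsilon\le\Lambda$. The protocol above, with $d=\Theta(\log(n\Lambda/\epsilon))$ and $t_{\max}=\tilde\Theta(1/\Lambda)$, learns every Lindbladian~\eqref{eq:L} of block strength at most $\Lambda$ to error $\epsilon$, with probability at least $1-\delta$, from
\[
N=\frac{\Lambda^2}{\epsilon^2}\operatorname{polylog}(n\Lambda/\epsilon)\,\log(2/\delta)
\]
experiments. It needs to know $k$ and $\Lambda$, but not the partition.
\end{theorem}

Single-qubit blocks give back the absolute sum $g_1$. Larger blocks let couplings add in quadrature, at the price of a larger drift $\kappa_b$. For a power law, cubes of $V$ qubits give a contribution of about $g_1/\sqrt V$ from distant couplings and $\nu\sqrt V$ from the drift. Balancing the two yields $\sqrt{\nu g_1}$, which accounts for the last term of Eq.~\eqref{eq:rate}.

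\section{Examples}

Consider an ion chain with $D=1$ and $\alpha=3/4$, at fixed precision and up to logarithms. The earlier guarantee is $n^{1/2}$ experiments. Under dephasing or depolarizing noise, Theorem~\ref{thm:main} gives a polylogarithmic count. Relaxation leaves this count unchanged as long as $T_1\gtrsim n^{1/4}$. For $1\lesssim T_1\lesssim n^{1/4}$, the worst-case cost is $n^{1/4}/T_1$, and entangled inputs cannot reduce it.

For couplings that decay as $1/r$ in two dimensions, the effect of relaxation is larger. The cost is polylogarithmic under unital noise and of order $\sqrt n$ at any fixed $T_1$. The earlier guarantee is of order $n$ in both cases.

\section{Conclusion and Discussion}

The cost of learning a two-body power-law device from product inputs is set by three rates. They are the nearest-neighbor coupling, the root-mean-square field on a qubit, and the geometric mean of the relaxation rate and the largest possible field. The last two produce the thresholds at $\alpha=D/2$ and $\alpha=D$.

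Some questions remain. For $\alpha<D/2$ and $\nu\ll n^{-\alpha/D}$, we do not know whether entangled inputs help. Our lower bounds do not apply when pulses are allowed during the evolution. We have not treated correlated noise, and we have not optimized the powers of the logarithms.

\section{Methods}

We write $\tau=2^{-n}\operatorname{tr}$ and $\|X\|_q=\tau(|X|^q)^{1/q}$. A state is represented by its density relative to the maximally mixed state, that is, by an operator $\omega\ge0$ with $\tau(\omega)=1$. Let $\cK=\cL^\dagger$.

\subsection{The evolved maximally mixed state}

The following theorem is the main technical result. It says that every small collection of blocks stays nearly mixed, even when the entropy lost by the whole device is large.

\begin{theorem}\label{thm:state}
Suppose that $n\ge2$ and that a partition satisfies Eq.~\eqref{eq:block}. There is $c>0$, depending only on $k$, such that the following holds for $0<\xi<1$ and
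\[
0\le t\le\frac{c}{\Lambda\log^{k+3/2}(n/\xi)}.
\]
There is a density $\tilde\omega$ with $\|e^{t\cK}(I)-\tilde\omega\|_1\le\xi$ whose reduced density on any set $U$ of blocks satisfies $\tilde\omega_U\le(3/2)^{|U|}I$.
\end{theorem}

We write the state as an exponential of connected correlations between blocks, and solve for these correlations to logarithmic order in time. We then remove their rare large eigenvalues. The resulting ansatz is positive, so its failure to solve the master equation can be bounded in trace norm. No prior bound on the true state is needed.

The exponential ansatz comes from coupled-cluster theory~\cite{CK}, which was analyzed rigorously for weakly interacting ground states in Ref.~\cite{BDL}. The positivity argument is an operator version of the induction used for polymer models and the Lov\'asz local lemma~\cite{SS}. It is related in spirit to the treatment of high-temperature Gibbs states in Ref.~\cite{Gibbs}. Removal of rare eigenvalues was applied to blocks of a Hamiltonian in Ref.~\cite{Shou}.

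\subsection{Derivative estimation}

Theorem~\ref{thm:state} takes the place of the Lieb-Robinson bound in the polynomial approximation argument of Ref.~\cite{SF}.

\begin{theorem}\label{thm:poly}
Let $\cL$ have block strength at most $\Lambda$, and let $n\ge2$ and $d\ge1$. Set
\begin{equation}\label{eq:tmax}
t_{\max}=\frac{c'}{\Lambda(d\log n)^{k+3/2}},
\end{equation}
where $c'>0$ is small enough and depends only on $k$. For every Pauli string $R$ and single-qubit Pauli operator $Q$, the function $f(t)=\tau(R\,e^{t\cL}(Q))$ is within $2^{-d}$ of its degree-$d$ Taylor polynomial on $[0,t_{\max}]$.
\end{theorem}

Appendices~\ref{app:weight}--\ref{app:param} prove these two theorems and deduce the upper bounds.

\subsection{Lower bounds}

For each term of Eq.~\eqref{eq:rate} we construct two devices that differ only in the sign of a perturbation of size $\epsilon$.

For the second term, two qubits couple to the total spin of a bath. We perturb them in a way that leaves the two spectra equal, so that long evolutions accumulate no signal. Spectral invariance as an obstruction to control-free learning appears in Ref.~\cite{DOS}.

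For the third term, a transverse field is hidden behind a diagonal interaction, as in Ref.~\cite{CLS}. There the diagonal field is large in every configuration. With two-body couplings the learner can prepare a configuration in which it nearly vanishes. We show that relaxation then sweeps the field away from resonance, as in a Landau-Zener crossing. Appendix~\ref{app:lower} gives the proofs.

\begin{thebibliography}{99}
\bibitem{Monroe} C. Monroe et al., Programmable quantum simulations of spin systems with trapped ions, Rev. Mod. Phys. \textbf{93}, 025001 (2021).
\bibitem{Defenu} N. Defenu et al., Long-range interacting quantum systems, Rev. Mod. Phys. \textbf{95}, 035002 (2023).
\bibitem{daSilva} M. P. da Silva, O. Landon-Cardinal, and D. Poulin, Practical characterization of quantum devices without tomography, Phys. Rev. Lett. \textbf{107}, 210404 (2011).
\bibitem{SF} D. Stilck Fran\c{c}a, L. A. Markovich, V. V. Dobrovitski, A. H. Werner, and J. Borregaard, Efficient and robust estimation of many-qubit Hamiltonians, arXiv:2205.09567.
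\bibitem{BLMT} A. Bakshi, A. Liu, A. Moitra, and E. Tang, Structure learning of Hamiltonians from real-time evolution, arXiv:2405.00082.
\bibitem{Arad} I. Arad, Z. Chen, N. Guo, P. Rebentrost, and Z. Yu, Near-optimal learning of local Lindbladians, arXiv:2606.20535.
\bibitem{Mobus} T. M\"obus, T. Bergamaschi, D. Stilck Fran\c{c}a, and C. Rouz\'e, Robust structure learning of $k$-local Lindbladians, arXiv:2606.23652.
\bibitem{LTW} L. Lewis, E. Tang, and J. Wright, Learning the structure of open quantum systems, arXiv:2606.30358.
\bibitem{Ma} M. Ma, S. T. Flammia, J. Preskill, and Y. Tong, Learning $k$-body Hamiltonians via compressed sensing, arXiv:2410.18928.
\bibitem{CB} C.-F. Chen and F. G. S. L. Brand\~ao, Average-case speedup for product formulas, arXiv:2111.05324.
\bibitem{Shou} L. Shou, A. Le, T. Upadhyaya, T. C. Mooney, and A. V. Gorshkov, Optimal Frobenius light cones for power-law systems in any dimension, arXiv:2611.18829.
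\bibitem{CK} F. Coester and H. K\"ummel, Short-range correlations in nuclear wave functions, Nucl. Phys. \textbf{17}, 477 (1960).
\bibitem{BDL} S. Bravyi, D. DiVincenzo, and D. Loss, Polynomial-time algorithm for simulation of weakly interacting quantum spin systems, Commun. Math. Phys. \textbf{284}, 481 (2008).
\bibitem{SS} A. D. Scott and A. D. Sokal, The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma, J. Stat. Phys. \textbf{118}, 1151 (2005).
\bibitem{Gibbs} A. Bakshi, A. Liu, A. Moitra, and E. Tang, High-temperature Gibbs states are unentangled and efficiently preparable, arXiv:2403.16850.
\bibitem{DOS} A. Dutkiewicz, T. E. O'Brien, and T. Schuster, The advantage of quantum control in many-body Hamiltonian learning, arXiv:2304.07172.
\bibitem{CLS} Z. Chen, J. Li, and J. Slote, Lower bounds for learning Hamiltonians from time evolution, arXiv:2509.20665.
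\bibitem{FFF} G. Facelli, H. Fawzi, and O. Fawzi, Fast convergence of Majorana propagation for weakly interacting fermions, arXiv:2601.05226.
\bibitem{MO} A. Montanaro and T. J. Osborne, Quantum boolean functions, Chicago J. Theor. Comput. Sci. (2010), arXiv:0810.2435.
\bibitem{GKS} V. Gorini, A. Kossakowski, and E. C. G. Sudarshan, Completely positive dynamical semigroups of $N$-level systems, J. Math. Phys. \textbf{17}, 821 (1976).
\end{thebibliography}

\onecolumngrid
\appendix

\section{The generator on operators of low weight}\label{app:weight}

In Appendices~\ref{app:weight}--\ref{app:poly} we fix a partition satisfying Eq.~\eqref{eq:block}, and constants depend only on $k$. The Pauli strings are orthonormal for $\|\cdot\|_2$. An operator has \emph{weight at most $w$} if it is a combination of strings that each act on at most $w$ qubits.

Write $\cL=\sum_e\cL_e$, where $e$ runs over nonempty sets of at most $k$ blocks. If $|e|\ge2$, set $\cL_e=i[H_e,\cdot\,]$ and $\lambda_e=g_e$. If $e=\{b\}$, set $\cL_e=i[H_e,\cdot\,]+\sum_{j\in b}\cD_j$ and $\lambda_e=g_e+\gamma+\kappa_b$. Let $\cK_e=\cL_e^\dagger$. Equation~\eqref{eq:block} becomes
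\begin{equation}\label{eq:sum}
\sum_{e\ni b}\lambda_e\le\Lambda\quad\text{for all }b.
\end{equation}
The map $\cL_e$ raises the weight by at most $k-1$, and $\cK_e$ raises it by at most $k$. Estimates related to the next lemma appear in Refs.~\cite{CB,FFF}.

\begin{lem}\label{lem:weight}
If $X$ has weight at most $w$, where $w\ge1$, then $\|\cL_e(X)\|_2$ and $\|\cK_e(X)\|_2$ are both $\cO(w^{(k+1)/2})\,\lambda_e\|X\|_2$.
\end{lem}

\begin{proof}
We begin with the commutator. Let $X=\sum_Qx_QQ$, and let $P$ range over the terms of $H_e$ with $h_P\ne0$. Products of strings are understood up to phase. The coefficient of $R$ in $[H_e,X]$ has modulus at most $2\sum_{v=1}^ky_R^{(v)}$, where
\[
y_R^{(v)}=\sum_{P}|h_P|\,|x_{PR}|
\]
and the sum is over those $P$ that anticommute with $R$ and have $|\supp P\cap\supp R|=v$. Only strings $R$ of weight at most $w+k$ occur.

Let $V=V(P,R)$ be the restriction of $P$ to $\supp R$. It has weight $v$. Let $\mu(V)$ be the sum of $h_{P'}^2$ over all terms $P'$ that agree with $V$ on $\supp V$. By Cauchy-Schwarz,
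\[
(y_R^{(v)})^2\le\Big(\sum_P\frac{h_P^2}{\mu(V)}\Big)\Big(\sum_P\mu(V)|x_{PR}|^2\Big).
\]
Each possible $V$ contributes at most $1$ to the first factor, so that factor is at most $3^v(w+k)^v$.

Now sum the second factor over $R$, and fix $Q=PR$. Outside $\supp R$, the strings $P$ and $Q$ agree. Hence $P$ is determined by $V$ and a subset of $\supp Q$ of size at most $k-v$, for which there are at most $(w+1)^{k-v}$ choices. Since $P$ and $Q$ anticommute, they carry different nonidentity Paulis on some qubit. That qubit lies in $\supp V\cap\supp Q$. The sum of $\mu(V)$ over all weight-$v$ strings meeting $\supp Q$ is at most $\binom kvwg_e^2$. Altogether,
\[
\sum_R(y_R^{(v)})^2\le3^v\binom kv(w+k)^{k+1}g_e^2\|X\|_2^2 ,
\]
which gives the claim for the commutator.

For the noise, split $\cD_j=\cD_j^0+\cD_j^-$, where $\cD_j^-(\sigma_j^a)=c_j^aI$ and $\cD_j^-(I)=0$. The map $\sum_{j\in b}\cD_j^0$ preserves the span of the strings with any given support. On such a span of weight $u$ it has norm at most $\gamma u$, and so does its adjoint. The coefficient of $R$ in $\sum_{j\in b}\cD_j^-(X)$ is
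\[
\sum_{j\in b\setminus\supp R}\ \sum_ac_j^a\,x_{R\sigma_j^a}.
\]
Apply Cauchy-Schwarz, and note that a string of weight $u$ arises from at most $u$ pairs $(R,j)$. It follows that $\sum_{j\in b}\cD_j^-$ maps weight $u$ to weight $u-1$ with norm at most $\kappa_b\sqrt u$. Its adjoint therefore has norm at most $\kappa_b\sqrt{w+1}$ on operators of weight at most $w$.
\end{proof}

We also use hypercontractivity for qubits~\cite{MO}: if $X$ is Hermitian of weight at most $w$, and $q\ge2$, then
\begin{equation}\label{eq:hyper}
\|X\|_q\le(q-1)^{w/2}\|X\|_2 .
\end{equation}

\section{A positive approximation of the evolved state}\label{app:state}

This appendix proves Theorem~\ref{thm:state}.

\subsection{The exponential ansatz}

Every operator has an orthogonal decomposition $X=\sum_SX_S$, where $X_S$ collects the strings that meet exactly the blocks in $S$. Let $E_S$ be the normalized partial trace over the blocks in $S$, so that $E_SX=\sum_{S'\cap S=\emptyset}X_{S'}$. For traceless $X$, define
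\[
\loc X=\max_b\sum_{S\ni b}\|X_S\|_2 .
\]

Define a bilinear product by $X_S\diamond Y_{S'}=X_SY_{S'}$ if $S\cap S'=\emptyset$, and $X_S\diamond Y_{S'}=0$ otherwise. It is commutative and associative, has unit $I$, and preserves Hermiticity. Let $M_X$ be the map $Y\mapsto X\diamond Y$. Then $M_{X_S}(Y)=X_SE_S(Y)$. So $M_{X_S}$ is a superoperator acting only on the blocks in $S$, and its norm with respect to $\|\cdot\|_2$ is at most $\|X_S\|_2$.

For traceless $C$, set
\[
\Exp(C)=e^{M_C}(I)=\sum_{\{S_1,\dots,S_r\}}C_{S_1}\cdots C_{S_r},
\]
where the sum runs over all families of pairwise disjoint nonempty sets of blocks, including the empty family. Expanding $e^{-M_C}\cK e^{M_C}$ in nested commutators gives
\begin{equation}\label{eq:cc}
\cK(\Exp(C))=\cF(C)\diamond\Exp(C),\qquad
\cF(C)=\sum_{r\ge0}\frac1{r!}\cF_r(C,\dots,C),
\end{equation}
where $\cF_r(X^1,\dots,X^r)=[\cdots[\cK,M_{X^1}],\dots,M_{X^r}](I)$.

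\begin{lem}\label{lem:F}
There is a constant $a\ge1$ such that the following holds with $A_w=a\,w^{(k+3)/2}$. If $X^1,\dots,X^r$ are traceless and each has weight at most $w$, where $w\ge1$, then $\cF_r(X^1,\dots,X^r)$ is traceless and
\[
\loc{\cF_r(X^1,\dots,X^r)}\le A_w\Lambda\prod_{i=1}^r\loc{X^i}.
\]
Its weight is at most $k$ plus the sum of the weights of the $X^i$.
\end{lem}

\begin{proof}
Expand $\cK=\sum_e\cK_e$ and $X^i=\sum_{S_i}X^i_{S_i}$, and fix $e,S_1,\dots,S_r$. The multiplication maps commute with each other. The map $M_{X^i_{S_i}}$ also commutes with $\cK_e$ if $S_i\cap e=\emptyset$. Thus the nested commutator vanishes unless every $S_i$ meets $e$.

In that case it is a signed sum, over $J\subseteq\{1,\dots,r\}$, of the terms
\[
Y=\Big(\prod_{i\notin J}M_{X^i_{S_i}}\Big)\,\cK_e\,\Big(\prod_{i\in J}M_{X^i_{S_i}}\Big)(I).
\]
Each such term is traceless and has the stated weight. It vanishes unless the sets within each of the two products are pairwise disjoint. They all meet $e$, so each product has at most $k$ factors, and $r\le2k$. The operator to which $\cK_e$ is applied has weight at most $kw$. Lemma~\ref{lem:weight} gives
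\[
\|Y\|_2\le\cO(w^{(k+1)/2})\,\lambda_e\prod_i\|X^i_{S_i}\|_2 .
\]
Put $U=e\cup S_1\cup\dots\cup S_r$. A component $Y_S$ can be nonzero only if $U\setminus e\subseteq S\subseteq U$. There are at most $2^k$ such components, so $\sum_S\|Y_S\|_2\le2^{k/2}\|Y\|_2$.

It remains to sum $\lambda_e\prod_i\|X^i_{S_i}\|_2$ over the choices for which $U$ contains a given block $b$. For fixed $e$, the sum over the sets $S_i$ that meet $e$ is at most $k\loc{X^i}$. By Eq.~\eqref{eq:sum}, the choices with $b\in e$ contribute at most $\Lambda k^r\prod_i\loc{X^i}$. For the choices with $b\in S_j$, first fix $S_j$. Since $|S_j|\le w$, the sum of $\lambda_e$ over the sets $e$ that meet $S_j$ is at most $w\Lambda$. These choices therefore contribute at most $w\Lambda k^{r-1}\prod_i\loc{X^i}$ for each $j$. As $r\le2k$, the claim follows.
\end{proof}

With $w=n$, the lemma applies to arbitrary traceless operators. The next lemma gives a criterion for the ansatz to be a state.

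\begin{lem}\label{lem:pos}
Let $C$ be traceless and Hermitian, and suppose that $\sum_{S\ni b}2^{|S|}\|C_S\|_\infty\le1$ for all $b$. Then $\omega=\Exp(C)$ is a density, and its reduced densities $\omega_U=E_{U^c}\omega$ satisfy $\omega_U\le(3/2)^{|U|}I$. Moreover, for every traceless $X$,
\begin{equation}\label{eq:trace}
\|X\diamond\omega\|_1\le n\loc X .
\end{equation}
\end{lem}

\begin{proof}
In this proof, a subscript on $\omega$ always denotes a reduced density. The operator $\omega_U$ is the sum over the families contained in $U$. Hence $\tau(\omega_U)=1$, $\omega_\emptyset=I$, and for $b\in U$,
\begin{equation}\label{eq:rec}
\omega_U=\omega_{U\setminus b}+\sum_{b\in S\subseteq U}C_S\,\omega_{U\setminus S}.
\end{equation}
We show by induction on $|U|$ that
\[
0\le\tfrac12\omega_{U\setminus b}\le\omega_U\le\tfrac32\omega_{U\setminus b}\quad\text{for all }b\in U.
\]
Applying the induction hypothesis $|S|-1$ times gives $0\le\omega_{U\setminus S}\le2^{|S|-1}\omega_{U\setminus b}$. The operators $C_S$ and $\omega_{U\setminus S}$ act on disjoint qubits, so
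\[
\pm C_S\,\omega_{U\setminus S}\le\|C_S\|_\infty\,\omega_{U\setminus S}\le2^{|S|-1}\|C_S\|_\infty\,\omega_{U\setminus b}.
\]
The sum in Eq.~\eqref{eq:rec} thus lies between $\pm\frac12\omega_{U\setminus b}$. This completes the induction and proves the first two claims.

Finally, $X\diamond\omega=\sum_SX_S\,\omega_{S^c}$. Positivity gives $\|\omega_{S^c}\|_1=1$, and therefore $\|X\diamond\omega\|_1\le\sum_S\|X_S\|_1\le n\loc X$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:state}}

Set
\[
p=\big\lceil\log_2\big(n(2+A_n)/\xi\big)\big\rceil,\qquad\beta=A_{kp}\Lambda,\qquad\zeta=(2p+1)^{k/2}.
\]
We have $p=\cO(\log(n/\xi))$ and $\zeta\beta=\cO(\Lambda p^{k+3/2})$. If the constant $c$ in the theorem is small enough, all times under consideration satisfy
\begin{equation}\label{eq:small}
4^k\zeta\beta t\le1/3 .
\end{equation}

\emph{Step 1: solve to order $p$.} By Eq.~\eqref{eq:cc}, $\Exp(C(t))$ solves the master equation whenever $\dot C=\cF(C)$. Define the Taylor coefficients of the solution with $C(0)=0$ by
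\[
(m+1)C^{(m+1)}=\sum_{r\ge0}\frac1{r!}\sum_{\substack{m_1+\dots+m_r=m\\ m_i\ge1}}\cF_r(C^{(m_1)},\dots,C^{(m_r)}),\qquad0\le m<p .
\]
By induction, $C^{(m)}$ is traceless and Hermitian, and it has weight at most $km$. We claim that
\begin{equation}\label{eq:coef}
\loc{C^{(m)}}\le\beta^m/m .
\end{equation}
Suppose that this holds up to order $m$. By Lemma~\ref{lem:F}, the right side of the recursion has norm at most $\beta$ times the coefficient of $t^m$ in $\exp(\sum_j\beta^jt^j/j)=(1-\beta t)^{-1}$. That coefficient is $\beta^m$, which proves the claim at order $m+1$.

Let $C(t)=\sum_{m=1}^pC^{(m)}t^m$. All terms of order less than $p$ cancel in $\dot C-\cF(C)$. The same comparison bounds the remaining terms:
\begin{equation}\label{eq:res}
\loc{\dot C-\cF(C)}\le\beta\sum_{m\ge p}(\beta t)^m\le2\beta\,2^{-p}.
\end{equation}

\emph{Step 2: remove large eigenvalues.} Fix $m$ and $S$ such that $X=C^{(m)}_S$ is nonzero. Then $|S|\le km$. Let $\theta=2\zeta^m\|X\|_2$, and obtain $X'$ from $X$ by setting to zero all eigenvalues of modulus greater than $\theta$. For $q=2p+2$, Eq.~\eqref{eq:hyper} gives $\|X\|_q\le\theta/2$. Hence
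\[
\|X-X'\|_2^2\le\theta^{2-q}\|X\|_q^q\le\theta^22^{-q}.
\]
The operator $X'$ is supported on the blocks in $S$. Let $\tilde C^{(m)}_S=\prod_{b\in S}(\mathrm{id}-E_{\{b\}})X'$ be its $S$-component. This map is an orthogonal projection that fixes $X$, and it increases the operator norm by a factor of at most $2^{|S|}$. Therefore
\begin{equation}\label{eq:clip}
\|\tilde C^{(m)}_S\|_2\le\|X\|_2,\qquad
\|\tilde C^{(m)}_S\|_\infty\le2^{km+1}\zeta^m\|X\|_2,\qquad
\|\tilde C^{(m)}_S-X\|_2\le2^{-p}\zeta^m\|X\|_2 .
\end{equation}

Set $\tilde C(t)=\sum_{m=1}^pt^m\sum_S\tilde C^{(m)}_S$ and $\tilde\omega(t)=\Exp(\tilde C(t))$. By Eqs.~\eqref{eq:small}, \eqref{eq:coef} and~\eqref{eq:clip},
\[
\sum_{S\ni b}2^{|S|}\|\tilde C_S(t)\|_\infty\le2\sum_{m\ge1}(4^k\zeta\beta t)^m\le1 .
\]
Lemma~\ref{lem:pos} shows that $\tilde\omega(t)$ is a density whose reduced densities obey the required bound.

\emph{Step 3: compare with the true state.} Equations~\eqref{eq:small}, \eqref{eq:coef} and~\eqref{eq:clip} also give $\loc C\le1$, $\loc{\tilde C}\le1$, and
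\[
\loc{\tilde C(t)-C(t)}\le\int_0^t\loc{\partial_s(\tilde C-C)}\,ds\le2^{-p}\sum_{m\ge1}(\zeta\beta t)^m\le2^{-p}.
\]
The operator $\tilde C$ need not have low weight, so we apply Lemma~\ref{lem:F} with $w=n$. Multilinearity yields
\[
\loc{\cF(\tilde C)-\cF(C)}\le\sum_{r\ge1}\frac{r}{r!}A_n\Lambda\,2^{-p}\le3A_n\Lambda\,2^{-p}.
\]
Let $G=\partial_t\tilde C-\cF(\tilde C)$. Combining these bounds with Eq.~\eqref{eq:res} and $\Lambda t\le\beta t\le1/12$, we get
\[
\int_0^t\loc{G(s)}\,ds\le2^{-p}(1+2\beta t+3A_n\Lambda t)\le(2+A_n)2^{-p}.
\]

By Eq.~\eqref{eq:cc}, $\partial_t\tilde\omega-\cK(\tilde\omega)=G\diamond\tilde\omega$, and $\tilde\omega(0)=I$. The maps $e^{s\cK}$ contract the trace norm. Duhamel's formula and Eq.~\eqref{eq:trace} now give
\[
\|e^{t\cK}(I)-\tilde\omega(t)\|_1\le\int_0^t\|G\diamond\tilde\omega\|_1\,ds\le n(2+A_n)2^{-p}\le\xi .
\]
This proves the theorem. \qed

\section{Approximating time traces by polynomials}\label{app:poly}

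\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $m=d+1$, $w=km$ and $F=\cL^m(Q)$. Then $F$ is Hermitian and has weight at most $w$. Define $\|X\|_*=\sum_S\|X_S\|_2$.

The operator $\cL_e(X_S)$ vanishes unless $e$ meets $S$, and it has at most $2^k$ nonzero components. After enlarging the constant in $A_w$ if necessary, Lemma~\ref{lem:weight} and Eq.~\eqref{eq:sum} give $\|\cL(X)\|_*\le A_w\Lambda\|X\|_*$ for every $X$ of weight at most $w$. Hence $\|F\|_*\le(A_w\Lambda)^m$.

We have $f^{(m)}(t)=\tau(e^{t\cK}(R)F)$. Since $-I\le R\le I$ and $e^{t\cK}$ is positive, $\pm e^{t\cK}(R)\le e^{t\cK}(I)$. Splitting each $F_S$ into its positive and negative parts gives
\[
|f^{(m)}(t)|\le\sum_S\tau\big(e^{t\cK}(I)\,|F_S|\big).
\]
Apply Theorem~\ref{thm:state} with $\xi=(4n)^{-w/2}$. Since $\log(n/\xi)=\cO(d\log n)$, it covers all $t\le t_{\max}$ when $c'$ is small. There are at most $(4n)^w$ strings of weight at most $w$, so $\xi\|F_S\|_\infty\le\|F_S\|_2$. The operator $|F_S|$ is supported on $|S|\le w$ blocks. Consequently,
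\[
\tau\big(e^{t\cK}(I)|F_S|\big)\le(3/2)^w\|F_S\|_1+\xi\|F_S\|_\infty\le2^{w+1}\|F_S\|_2 .
\]
Thus $|f^{(m)}(t)|\le2(2^kA_w\Lambda)^m$ on $[0,t_{\max}]$. For small $c'$ we also have $2^kA_w\Lambda t_{\max}\le1/2$. Taylor's theorem then bounds the remainder by $2\cdot2^{-m}=2^{-d}$.
\end{proof}

\section{Parameters and guarantee of the protocol}\label{app:param}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We first express the parameters through derivatives $f'(0)=\tau(R\cL(Q))$. Let $P$ have weight at least two. Choose a single-qubit Pauli operator $Q$ that anticommutes with it, and set $R=iPQ$. Up to sign, $R$ is a Pauli string with the same support as $P$. The noise maps $Q$ to a single-qubit operator, so $\tau(R\cL(Q))=2h_P$.

Next take $Q\in\{X_j,Y_j,Z_j\}$ and $R\in\{I,X_j,Y_j,Z_j\}$. Terms of $H$ on two or more qubits do not contribute to $\tau(R\cL(Q))$. These twelve numbers are therefore the matrix elements of the single-qubit part of the generator at $j$. A generator determines its traceless Hamiltonian and its dissipation matrix uniquely and linearly~\cite{GKS}. So a fixed linear map recovers the remaining parameters. It suffices to estimate $\cO(n^k)$ derivatives to error $\epsilon'$, a fixed fraction of $\epsilon$.

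Take $t_{\max}$ from Eq.~\eqref{eq:tmax}, and let $t_j=t_{\max}\sin^2(\pi j/2d)$ for $0\le j\le d$. Let $u_j$ be the derivative at zero of the Lagrange basis polynomial for the node $t_j$. Then $q'(0)=\sum_ju_jq(t_j)$ for every polynomial $q$ of degree at most $d$. The product formula for the basis polynomials shows that $u_j$ has sign $(-1)^{j-1}$. The degree-$d$ Chebyshev polynomial in the variable $1-2t/t_{\max}$ takes the value $(-1)^j$ at $t_j$. Applying the formula to it gives $\sum_j|u_j|=2d^2/t_{\max}$. By Theorem~\ref{thm:poly},
\[
\Big|f'(0)-\sum_ju_jf(t_j)\Big|\le\frac{2d^2\,2^{-d}}{t_{\max}}\le\frac{\epsilon'}2
\]
when $d$ is a large enough multiple of $\log(n\Lambda/\epsilon)$.

The value $f(0)=\tau(RQ)$ is known. For the other terms we use a process-shadow estimator as in Ref.~\cite{SF}. Let $W=\sum_{j\ge1}|u_j|$, and in each experiment choose $j\ge1$ with probability $|u_j|/W$. For a pair $(R,Q)$, record zero unless the preparation bases agree with $R$ on its support and the measurement basis agrees with $Q$. If they do agree, record
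\[
3^{|\supp R|+1}\,W\operatorname{sgn}(u_j)\times(\text{product of the input eigenvalues on }\supp R)\times(\text{outcome of }Q).
\]
For a uniform sign $s$, the mean of $s(I+s\sigma)/2$ is $\sigma/2$, and the mean of $(I+s\sigma)/2$ is $I/2$. The recorded value therefore has mean $\sum_{j\ge1}u_jf(t_j)$. Its modulus is at most $3^{k+1}W$. By Hoeffding's inequality and a union bound,
\[
N=\cO\big(d^4t_{\max}^{-2}\,\epsilon^{-2}\log(n/\delta)\big)
\]
experiments suffice for all pairs at once. This is the stated bound. All evolution times lie in $[t_{\max}/d^2,t_{\max}]$, and the post-processing takes $\cO(n^kN)$ arithmetic operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Constants may now depend on $D$ and $\alpha$. By Theorem~\ref{thm:general}, it is enough to show that the block strength is $\cO(\Lambda_*\log n)$. For $\alpha>D$, single-qubit blocks give block strength $\cO(1)$. So let $\alpha\le D$, and put $B=n^{1-\alpha/D}\ge1$.

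For any partition, every $g_e$ is at most a number $g$ with
\[
g^2=\cO\Big(\sum_{s=1}^\ell s^{D-1-2\alpha}\Big)=\cO\big((1+n^{1-2\alpha/D})\log n\big).
\]
If $\nu n\le B$, take a single block. Then $\kappa_b^2\le\nu^2n\le\nu B$, and the claim follows.

Otherwise, let $r=\lfloor(B/\nu)^{1/D}\rfloor$, so that $1\le r\le\ell$. Partition the lattice into cubes of side $r$, truncated at the boundary. Each has at most $V=r^D=\Theta(B/\nu)$ qubits, so $\kappa_b\le\nu\sqrt V\le\sqrt{\nu B}$. A block and its adjacent blocks contribute at most $3^Dg$ to $\sum_{e\ni b}g_e$.

There are $\cO(s^{D-1})$ blocks at distance $s\ge2$ from $b$ in the lattice of blocks. Their qubits are at distance at least $sr/2$ from those of $b$. Each such pair of blocks thus has $g_e\le3\sqrt V(sr/2)^{-\alpha}$. Together these pairs contribute
\[
\cO\Big(\sqrt V\,r^{-\alpha}\sum_{s\le\ell/r}s^{D-1-\alpha}\Big)
=\cO\Big(\sqrt V\,r^{-\alpha}(\ell/r)^{D-\alpha}\log n\Big)
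=\cO\Big(\frac{B\log n}{\sqrt V}\Big)=\cO\big(\sqrt{\nu B}\log n\big).
\]
Adding the contributions proves the claim.
\end{proof}

\section{Lower bounds}\label{app:lower}

Call two Lindbladians a \emph{hard pair of rate $\lambda$} for a class of experiments if two conditions hold. First, one of their coefficients differs by $4\epsilon$. Second, for every experiment of duration $t$ in the class, the two output states have purifications at distance at most $c_0\epsilon\min\{t,1/\lambda\}$. Here $c_0$ is an absolute constant.

\begin{lem}\label{lem:test}
Suppose that $\lambda\ge1$ and $\epsilon\le1/c_0$. A control-free protocol that uses experiments from the class, and learns each member of a hard pair to error $\epsilon$ with probability at least $2/3$, has $N=\Omega(\lambda^2/\epsilon^2)$ and $T=\Omega(\lambda/\epsilon^2)$.
\end{lem}

\begin{proof}
If the purifications are at distance $\eta\le1$, then the outcome distributions $p_\pm$ of any measurement satisfy
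\[
\sum_x\sqrt{p_+(x)p_-(x)}\ge1-\eta^2/2\ge e^{-\eta^2}.
\]
Here $\eta^2\le c_0^2\epsilon^2\min\{\lambda^{-2},t/\lambda\}$. Condition on the earlier outcomes and argue by induction on the number of remaining experiments. The same overlap for the complete transcripts is then at least $\exp(-c_0^2\epsilon^2N/\lambda^2)$, and also at least $\exp(-c_0^2\epsilon^2T/\lambda)$.

A successful protocol distinguishes the pair. Its transcripts therefore have total variation distance at least $1/3$, and overlap at most $\sqrt{8/9}$. The two bounds follow.
\end{proof}

The noiseless Hamiltonians $H_\pm=Z_1\pm2\epsilon X_1$ form a hard pair of rate $1$ for all experiments. Indeed, with $E=\sqrt{1+4\epsilon^2}$, their propagators differ by $4\epsilon|\sin(Et)|/E$ in operator norm.

For the other two pairs, put $v=n^{-\alpha/D}$. A coupling of size $v$ is allowed between any two qubits.

\subsection{A fluctuating field}

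\begin{prop}\label{prop:spin}
For $n\ge5$, the class $\mathcal P(\alpha,0)$ contains a noiseless hard pair of rate $v\sqrt n/\log n$ for experiments with product inputs.
\end{prop}

\begin{proof}
Let qubits $1$ and $2$ be neighbors. Choose a bath of $m\in\{n-2,n-3\}$ other qubits, with $m$ odd, and let $\mathbf S=\frac12\sum_j\sigma_j$ be its total spin. Set
\[
H_\pm=H_0\pm2\epsilon(X_1Y_2-Y_1X_2),\qquad H_0=\frac v2(3\sigma_1+\sigma_2)\cdot\mathbf S,
\]
and let $U_\pm=e^{-itH_\pm}$. Then $\|U_+-U_-\|_\infty\le8\epsilon t$. It remains to prove a bound that is independent of $t$.

\emph{The spectrum of $H_0$.} Restrict the bath to an irreducible representation of spin $s$. Put $z=2s+1$. Since $m$ is odd, $z\ge2$. With $\mathbf A=(\sigma_1+\sigma_2)/2$ and $\mathbf A'=(\sigma_1-\sigma_2)/2$, we have $H_0/v=2\mathbf A\cdot\mathbf S+\mathbf A'\cdot\mathbf S$.

On the triplet of qubits $1$ and $2$, the first term equals $2s$, $-2$ and $-2s-2$ at total spin $s+1$, $s$ and $s-1$. The last of these is absent when $s=1/2$. On the singlet, the first term vanishes. The second term conserves total spin and exchanges singlet and triplet. Its matrix element has squared modulus $s(s+1)$, because the singlet expectation of $A'_aA'_b$ is $\delta_{ab}$. The eigenvalues of $H_0/v+1$ are therefore among
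\[
\pm z,\qquad\pm\tfrac12\sqrt{z^2+3},
\]
and each belongs to a single multiplet. Now also fix the third component of the total spin. On the resulting sector, which has dimension at most four, $H_0$ has simple spectrum with gaps of at least $\Delta=vz/3$.

\emph{The two propagators.} The perturbation preserves each sector and has norm $4\epsilon$. In the standard spin basis, $H_0$ is real and the perturbation is imaginary. Thus $H_+$ and $H_-$ are complex conjugates, and they have the same spectrum on each sector.

If $\epsilon\le\Delta/16$, the gaps of this spectrum are at least $\Delta/2$. Let $\Pi_a^\pm$ be the eigenprojections for the eigenvalue $a$. For $a\ne b$, the identity $\Pi_a^+(H_+-H_-)\Pi_b^-=(a-b)\Pi_a^+\Pi_b^-$ gives $\|\Pi_a^+\Pi_b^-\|_\infty\le16\epsilon/\Delta$. Hence, on the sector,
\[
\|U_+-U_-\|_\infty=\Big\|\sum_{a\ne b}(e^{-ita}-e^{-itb})\Pi_a^+\Pi_b^-\Big\|_\infty\le384\,\epsilon/\Delta .
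\]
If $\epsilon>\Delta/16$, this bound is trivial. Let $p_s$ be the probability that the bath has spin $s$ in the input $\psi$. We conclude that
\begin{equation}\label{eq:spin}
\|(U_+-U_-)\psi\|^2=\cO\Big(\frac{\epsilon^2}{v^2}\sum_s\frac{p_s}{(2s+1)^2}\Big).
\end{equation}

\emph{Product states rarely have small spin.} Let $r_1,\dots,r_m$ be the Bloch vectors of the bath qubits. Write $W=\cos\phi+i\sin\phi\;u\cdot\sigma\in SU(2)$. Under Haar measure, $u$ is a uniform unit vector and $\phi\in[0,\pi]$ has density $\frac2\pi\sin^2\phi$. The projection onto spin $s$ is $(2s+1)\int\chi_s(W)W^{\otimes m}dW$, where $\chi_s(W)=\sin((2s+1)\phi)/\sin\phi$. For a product input,
\[
|\langle\psi|W^{\otimes m}|\psi\rangle|=\prod_j\big[1-\sin^2\phi\,(1-(u\cdot r_j)^2)\big]^{1/2}
\le\exp\Big(-\tfrac12\sin^2\phi\sum_j\big(1-(u\cdot r_j)^2\big)\Big).
\]
The positive matrix $\sum_jr_jr_j^{\mathsf T}$ has trace $m$, so at most one of its eigenvalues exceeds $m/2$. The sum in the exponent is therefore at least $\frac m2(1-x^2)$, where $x$ is the component of $u$ along a top eigenvector. This component is uniform on $[-1,1]$. Using $1-x^2\ge1-|x|$, the average over $u$ is at most $\min\{1,4/(m\sin^2\phi)\}$. It follows that
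\[
p_s\le(2s+1)\frac2\pi\int_0^\pi\sin\phi\,\min\Big\{1,\frac4{m\sin^2\phi}\Big\}d\phi=\cO\Big(\frac{(2s+1)\log m}m\Big).
\]
Summing over $s\le m/2$ in Eq.~\eqref{eq:spin} gives $\|(U_+-U_-)\psi\|^2=\cO(\epsilon^2\log^2m/(v^2m))$, as required.
\end{proof}

\subsection{A drifting field}

\begin{prop}\label{prop:drift}
Let $m=n-1$, $\Gamma=\nu/2$ and $\lambda=\sqrt{\Gamma vm}$. If $\lambda\ge1$, then $\mathcal P(\alpha,\nu)$ contains a hard pair of rate $\lambda$ for all experiments.
\end{prop}

\begin{proof}
Take
\[
H_\pm=\pm2\epsilon X_1+vZ_1\sum_{j\ge2}Z_j ,
\]
and give each qubit $j\ge2$ the jump operator $\sqrt\Gamma\,|0\rangle\langle1|$. Each dissipator has norm $\sqrt2\,\Gamma\le1$ and drift of length $\Gamma\le\nu$.

\emph{Reduction to one qubit.} Purify the two channels by keeping the record of the times and places of all jumps. Suppose that the bath starts in a computational basis state $y$. The record then has the same distribution for both signs, since each excited qubit decays independently at rate $\Gamma$. Given the record, qubit $1$ evolves by a unitary $U_\pm$ generated by
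\[
vx(s)Z\pm2\epsilon X,
\]
where $x(s)$ is the value of $\sum_{j\ge2}Z_j$ at time $s$.

The record and the final bath configuration together determine $y$. The two purifying isometries $V_\pm$ therefore satisfy
\[
(V_+-V_-)^\dagger(V_+-V_-)=\sum_y|y\rangle\langle y|\otimes\mathbb E_y\big[(U_+-U_-)^\dagger(U_+-U_-)\big].
\]
It is thus enough to bound $\mathbb E_y\|U_+-U_-\|_\infty^2$ for every $y$. Such a bound covers all inputs, including those entangled with ancillas. We always have $\|U_+-U_-\|_\infty\le4\epsilon t$. Also $U_-=ZU_+Z$, so $\|U_+-U_-\|_\infty$ is at most twice the distance from $U_+$ to any diagonal unitary.

\emph{The sweep.} The function $x(s)$ increases in steps of $2$. Let $M=\lambda/v=\Gamma m/\lambda$, so that $1\le M\le m/2$. Split the evolution into at most three consecutive intervals, on which $x\le-M$, $|x|<M$ and $x\ge M$.

On either outer interval, the Hamiltonian equals $e^{-i\theta Y/2}(EZ)e^{i\theta Y/2}$ for a real number $E$ and $\theta=\arctan(2\epsilon/(vx))$. The successive angles $\theta_1,\dots,\theta_l$ are monotone, have one sign, and have modulus at most $2\epsilon/\lambda$. The propagator is a product of diagonal unitaries and of rotations through the angles $-\theta_1$, $\theta_i-\theta_{i+1}$ and $\theta_l$. Deleting the rotations changes it by at most
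\[
\frac12\Big(|\theta_1|+\sum_i|\theta_{i+1}-\theta_i|+|\theta_l|\Big)=\max_i|\theta_i|\le\frac{2\epsilon}\lambda .
\]
This bound does not depend on the length of the interval.

Let $t_0$ be the length of the middle interval. Deleting the term $2\epsilon X$ there changes the propagator by at most $2\epsilon t_0$. During this interval $x$ takes at most $M+1\le2M$ values. It leaves each of them at rate $\Gamma(m-x)/2\ge\Gamma m/4$. Hence $t_0$ is bounded by a sum of at most $2M$ exponential variables, each of mean at most $4/(\Gamma m)$. By the triangle inequality in $L^2$,
\[
(\mathbb E_yt_0^2)^{1/2}\le\frac{8\sqrt2\,M}{\Gamma m}=\frac{8\sqrt2}\lambda .
\]
Adding the three intervals gives $\|U_+-U_-\|_\infty\le8\epsilon/\lambda+4\epsilon t_0$. Therefore $\|V_+-V_-\|_\infty\le54\,\epsilon\min\{t,1/\lambda\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
We may assume $n\ge5$, since otherwise $\Lambda_*=\cO(1)$ and the pair of rate $1$ suffices. For product inputs, apply Lemma~\ref{lem:test} to the pair with the largest of the three rates
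\[
1,\qquad\frac{v\sqrt n}{\log n},\qquad\sqrt{\nu v(n-1)/2}.
\]
This rate is at least $1$, and it is $\Omega(\Lambda_*/\log n)$. That proves (b).

For arbitrary inputs, use the larger of the first and third rates. It is $\Omega\big((1+\nu n^{1-\alpha/D})^{1/2}\big)$. If $\alpha\ge D/2$ or $\nu\ge n^{-\alpha/D}$, the second term of Eq.~\eqref{eq:rate} is at most one of the other two. This rate is then $\Omega(\Lambda_*)$, which proves (c).
\end{proof}

\end{document}
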